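# A Short Proof of the Covariance Bounds for SIFt-RLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the covariance bounds of Lai and Bernstein for subspace of information forgetting recursive least squares (SIFt-RLS). Their theorem bounds the covariance matrix from above for every sequence of regressors, and away from zero for every bounded sequence of regressors. Completing a square shows that a step of SIFt-RLS preserves the ordering of information matrices, so it suffices to check the bounds on multiples of the identity. The hypotheses and constants are those of the original theorem. Their stability results for fixed parameters without noise are also derived directly when the regressors are bounded, and an example shows that boundedness cannot be dropped there.

**Key words:** Recursive Least Squares; Directional Forgetting; Covariance Bounds; Schur Complement

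## 1 Introduction

Recursive least squares (RLS) must discount old data in order to follow parameters that change. If all directions are discounted equally, information drains away in the directions that new data do not excite, and the covariance matrix can grow without bound. Cao and Schwartz [4] addressed this problem for scalar measurements by splitting the information matrix into two parts and discounting only one.

Lai and Bernstein [9] extended this approach to vector measurements with SIFt-RLS. Their main result [9, Theorem 3] gives an explicit upper bound on the covariance matrix for arbitrary regressors and an explicit positive lower bound for bounded regressors. Neither bound requires persistent excitation. The upper bound has since been invoked in online learning of Koopman models [5]. Related bounds for continuous-time directional forgetting appear in [10, 11], where the lower bound on the information matrix assumes persistent excitation on a fixed subspace.

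The only earlier proof of [9, Theorem 3] known to us is the original one [9, Appendices B and C]. It has three stages:

1. The ranks and semidefiniteness of the two parts of the information matrix are found from a rank subtractivity theorem and a spectral radius criterion.
2. The nonzero eigenvalues of one part are located using matrix square roots and the min-max theorem.
3. The update is put in block form in a basis of singular vectors, and Weyl's inequalities and a case analysis complete an induction.

This work replaces these stages with one observation: the update of the information matrix is order preserving. Both bounds then follow by evaluating the update at a multiple of the identity. The whole argument consists of Lemma 1 and the proof of Theorem 1, and it relies on no cited result.

The ingredients are classical. The variational formula for a Schur complement, and the monotonicity it implies, come from the theory of shorted operators of Krein [7], Anderson [1], and Anderson and Trapp [2]. Comparison by monotonicity is a standard method for Riccati difference equations [3]. The convex combination underlying (7) below already appears, in matrix form, in [9, Appendix C]. The contribution here is to combine these ideas so that the spectral analysis is no longer needed.

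For completeness, we also derive the stability conclusions of [9, Theorem 4] for bounded regressors. Boundedness is used in the proof given in [9] but is absent from the statement, and Appendix B shows that it cannot be omitted.

### 1.1 Notation and Terminology

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\prec B$ means that $B-A$ is positive definite. The extreme eigenvalues of a symmetric matrix $A$ are written $\boldsymbol\lambda_{\min}(A)$ and $\boldsymbol\lambda_{\max}(A)$. The Euclidean norm is $\|x\|$, and $\|x\|_A^2\triangleq x^{\rm T}Ax$. The following terms are used as in [9].

**Definition 1.** A sequence $(\phi_k)_{k=0}^\infty$ of matrices with $n$ columns is **bounded** with upper bound $\beta>0$ if $\phi_k^{\rm T}\phi_k\preceq\beta I_n$ for all $k\ge0$. It is **persistently exciting** with lower bound $\alpha>0$ and window $N\ge1$ if $\sum_{i=k}^{k+N}\phi_i^{\rm T}\phi_i\succeq\alpha I_n$ for all $k\ge0$.

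## 2 SIFt-RLS

This section recalls the algorithm of [9]. Fix a forgetting factor $\lambda\in(0,1)$, a threshold $\varepsilon>0$, a positive-definite $R_0\in\mathbb R^{n\times n}$, and $\theta_0\in\mathbb R^n$. The data at step $k\ge0$ are a regressor $\phi_k\in\mathbb R^{p\times n}$ and a measurement $y_k\in\mathbb R^p$.

### 2.1 Information Filtering

Let $\sigma_{1,k},\dots,\sigma_{q_k,k}$ be the singular values of $\phi_k$ that are at least $\sqrt\varepsilon$, and let the columns of $\bar U_k\in\mathbb R^{p\times q_k}$ be corresponding orthonormal left singular vectors. The filtered data are $\bar\phi_k\triangleq\bar U_k^{\rm T}\phi_k$ and $\bar y_k\triangleq\bar U_k^{\rm T}y_k$. Thus

$$
\bar\phi_k\bar\phi_k^{\rm T}=\operatorname{diag}(\sigma_{1,k}^2,\dots,\sigma_{q_k,k}^2),\qquad \sigma_{i,k}^2\ge\varepsilon. \tag{1}
$$

In particular, $\bar\phi_k$ has full row rank, so $\bar\phi_kA\bar\phi_k^{\rm T}\succ0$ whenever $A\succ0$. If $(\phi_k)_{k=0}^\infty$ has upper bound $\beta$, then also $\sigma_{i,k}^2\le\beta$.

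### 2.2 Forgetting and Update

The information matrix $R_k$, the covariance matrix $P_k\triangleq R_k^{-1}$, and the estimate $\theta_k$ evolve according to

$$
\bar R_k\triangleq R_k-(1-\lambda)R_k\bar\phi_k^{\rm T}(\bar\phi_kR_k\bar\phi_k^{\rm T})^{-1}\bar\phi_kR_k, \tag{2}
$$

$$
R_{k+1}=\bar R_k+\bar\phi_k^{\rm T}\bar\phi_k, \tag{3}
$$

$$
\theta_{k+1}=\theta_k+P_{k+1}\bar\phi_k^{\rm T}(\bar y_k-\bar\phi_k\theta_k). \tag{4}
$$

When $q_k=0$, every product containing $\bar\phi_k$ is read as zero, here and below. Such a step changes nothing, as in [9, Algorithm 1]. Theorem 1 will show that all of the inverses exist.

## 3 Monotonicity of the Information Update

For all $k\ge0$ and positive-definite $A\in\mathbb R^{n\times n}$, define

$$
F_k(A)\triangleq A-(1-\lambda)A\bar\phi_k^{\rm T}(\bar\phi_kA\bar\phi_k^{\rm T})^{-1}\bar\phi_kA+\bar\phi_k^{\rm T}\bar\phi_k, \tag{5}
$$

so that (2) and (3) read $R_{k+1}=F_k(R_k)$. Lemma 1 shows that $F_k$ is order preserving.

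**Lemma 1.** *Let $k\ge0$. If $0\prec A\preceq B$, then $F_k(A)\preceq F_k(B)$.*

**Proof.** Let $x\in\mathbb R^n$ and $G\triangleq\bar\phi_kA\bar\phi_k^{\rm T}$. Completing the square gives, for all $u\in\mathbb R^{q_k}$,

$$
\|x-\bar\phi_k^{\rm T}u\|_A^2=\|x\|_A^2-x^{\rm T}A\bar\phi_k^{\rm T}G^{-1}\bar\phi_kAx+\|u-G^{-1}\bar\phi_kAx\|_G^2. \tag{6}
$$

The minimum of the last term over $u$ is zero. Hence, by (5),

$$
x^{\rm T}F_k(A)x=\lambda\|x\|_A^2+(1-\lambda)\min_{u}\|x-\bar\phi_k^{\rm T}u\|_A^2+\|\bar\phi_kx\|^2. \tag{7}
$$

No term on the right decreases when $A$ is replaced by $B$. ∎

## 4 Covariance Bounds and Stability

### 4.1 Covariance Bounds

Theorem 1 is the main result of [9], with its original hypotheses and constants.

**Theorem 1** ([9, Theorem 3])**.** *Let $\lambda\in(0,1)$, $\varepsilon>0$, and $R_0\succ0$, and let $(\phi_k)_{k=0}^\infty$ be any sequence in $\mathbb R^{p\times n}$. Then the recursion (2), (3) is well defined and has the following properties.*

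1. *For all $k\ge0$,*
$$
\boldsymbol\lambda_{\min}(R_k)\ge a\triangleq\min\Big\{\frac{\varepsilon}{1-\lambda},\boldsymbol\lambda_{\min}(R_0)\Big\},\qquad
\boldsymbol\lambda_{\max}(P_k)\le\max\Big\{\frac{1-\lambda}{\varepsilon},\boldsymbol\lambda_{\max}(P_0)\Big\}.
$$

2. *If $(\phi_k)_{k=0}^\infty$ has upper bound $\beta$, then, for all $k\ge0$,*
$$
\boldsymbol\lambda_{\max}(R_k)\le b\triangleq\max\Big\{\frac{\beta}{1-\lambda},\boldsymbol\lambda_{\max}(R_0)\Big\},\qquad
\boldsymbol\lambda_{\min}(P_k)\ge\min\Big\{\frac{1-\lambda}{\beta},\boldsymbol\lambda_{\min}(P_0)\Big\}.
$$

**Proof.** For $c>0$, substituting $A=cI_n$ into (5) and using (1) gives

$$
F_k(cI_n)=cI_n+\bar\phi_k^{\rm T}\operatorname{diag}\Big(1-\frac{(1-\lambda)c}{\sigma_{i,k}^2}\Big)_{i=1}^{q_k}\bar\phi_k. \tag{8}
$$

For $c=a$, the entries of the diagonal matrix in (8) are nonnegative, since $(1-\lambda)a\le\varepsilon\le\sigma_{i,k}^2$. Now $R_0\succeq aI_n\succ0$. If $R_k\succeq aI_n$, then $R_{k+1}$ is defined, and Lemma 1 yields

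$$
R_{k+1}=F_k(R_k)\succeq F_k(aI_n)\succeq aI_n.
$$

For $c=b$, these entries are nonpositive, since $(1-\lambda)b\ge\beta\ge\sigma_{i,k}^2$. Now $R_0\preceq bI_n$. If $R_k\preceq bI_n$, then Lemma 1 yields

$$
R_{k+1}=F_k(R_k)\preceq F_k(bI_n)\preceq bI_n.
$$

The bounds on $R_k$ follow by induction, and the bounds on $P_k=R_k^{-1}$ are their reciprocals. ∎

Corollary 1 records the corresponding estimate for $\bar R_k$, which is used in the stability analysis.

**Corollary 1.** *In the setting of Theorem 1, $\lambda aI_n\preceq\bar R_k\preceq R_k$ for all $k\ge0$.*

**Proof.** The minimum in (7) lies between $0$ and $\|x\|_A^2$. Taking $A=R_k$ and subtracting $\|\bar\phi_kx\|^2$ gives $\lambda R_k\preceq\bar R_k\preceq R_k$, and $R_k\succeq aI_n$ by Theorem 1. ∎

### 4.2 Stability

Suppose now that $y_k=\phi_k\theta$ for all $k\ge0$, where $\theta\in\mathbb R^n$ is fixed. Then $\bar y_k=\bar\phi_k\theta$, so by (4) the error $\tilde\theta_k\triangleq\theta_k-\theta$ satisfies

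$$
\tilde\theta_{k+1}=(I_n-P_{k+1}\bar\phi_k^{\rm T}\bar\phi_k)\tilde\theta_k. \tag{9}
$$

Since (9) is linear, its zero solution is uniformly Lyapunov stable exactly when there exists $C>0$ such that every solution, started at any step $j\ge0$, satisfies $\|\tilde\theta_k\|\le C\|\tilde\theta_j\|$ for all $k\ge j$. It is globally uniformly exponentially stable when this holds with $Cr^{k-j}$ in place of $C$ for some $r\in(0,1)$.

In [9], stability is deduced from the general theory of [8]. Theorem 2 obtains it directly from Theorem 1.

**Theorem 2.** *In the setting of Theorem 1, assume that $(\phi_k)_{k=0}^\infty$ is bounded.*

1. *The zero solution of (9) is uniformly Lyapunov stable.*
2. *If, in addition, $(\bar\phi_k)_{k=0}^\infty$ is persistently exciting, then it is globally uniformly exponentially stable.*

**Proof.** See Appendix A. ∎

## 5 Conclusion

The information update of SIFt-RLS is order preserving, and it is explicit on multiples of the identity. These two facts give the covariance bounds of [9] with their original constants: the upper bound for arbitrary regressors and the lower bound for bounded regressors. For other forgetting rules with an order-preserving update, the same induction reduces the search for bounds to a computation at multiples of the identity.

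## A Proof of Theorem 2

We use the customary Lyapunov function for RLS, $V_k\triangleq\|\tilde\theta_k\|_{R_k}^2$, as in [6, 8]. Let $\beta$ be an upper bound of $(\phi_k)_{k=0}^\infty$, and hence of $(\bar\phi_k)_{k=0}^\infty$. By Theorem 1,

$$
a\|\tilde\theta_k\|^2\le V_k\le b\|\tilde\theta_k\|^2. \tag{10}
$$

*Proof of 1.* Let $d_k\triangleq\tilde\theta_k-\tilde\theta_{k+1}$. By (3) and (9), $R_{k+1}\tilde\theta_{k+1}=\bar R_k\tilde\theta_k$, that is, $\bar R_kd_k=\bar\phi_k^{\rm T}\bar\phi_k\tilde\theta_{k+1}$. Expanding $\tilde\theta_k=\tilde\theta_{k+1}+d_k$ therefore gives

$$
\|\tilde\theta_k\|_{\bar R_k}^2=V_{k+1}+\|\bar\phi_k\tilde\theta_{k+1}\|^2+\|d_k\|_{\bar R_k}^2.
$$

By Corollary 1,

$$
V_k-V_{k+1}\ge\|\bar\phi_k\tilde\theta_{k+1}\|^2+\lambda a\|d_k\|^2. \tag{11}
$$

Thus $V_k$ is nonincreasing, and (10) gives $\|\tilde\theta_k\|^2\le(b/a)\|\tilde\theta_j\|^2$ for all $k\ge j$.

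*Proof of 2.* Let $(\bar\phi_k)_{k=0}^\infty$ have lower bound $\alpha$ and window $N$, and define $K\triangleq1+(N+1)\beta/(\lambda a)$. For $k\le i\le k+N$, we have $\tilde\theta_k=\tilde\theta_{i+1}+\sum_{l=k}^id_l$. The Cauchy–Schwarz inequality and (11) give

$$
\begin{aligned}
\|\bar\phi_i\tilde\theta_k\|^2
&\le\Big(\|\bar\phi_i\tilde\theta_{i+1}\|+\sqrt\beta\sum_{l=k}^i\|d_l\|\Big)^2\\
&\le K\Big(\|\bar\phi_i\tilde\theta_{i+1}\|^2+\lambda a\sum_{l=k}^i\|d_l\|^2\Big)
\le K(V_k-V_{k+N+1}).
\end{aligned}
$$

Summing over $i$ and using (10) and persistent excitation,

$$
\frac{\alpha}{b}V_k\le\alpha\|\tilde\theta_k\|^2\le(N+1)K(V_k-V_{k+N+1}).
$$

Hence $V_{k+N+1}\le(1-\gamma)V_k$, where $\gamma\triangleq\alpha/\big((N+1)Kb\big)$. Since $\alpha\le(N+1)\beta<(N+1)b$ and $K>1$, we have $\gamma\in(0,1)$. Because $V_k$ is nonincreasing, (10) now gives, for all $k\ge j$,

$$
\|\tilde\theta_k\|^2\le\frac ba(1-\gamma)^{\lfloor(k-j)/(N+1)\rfloor}\|\tilde\theta_j\|^2.\qquad\blacksquare
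$$

## B Comparison to Theorem 4 of [9]

The statement of [9, Theorem 4] does not assume bounded regressors, although its proof uses the upper bound $\beta$. The following example shows that both conclusions can fail without this assumption. The covariance bounds are unaffected.

Let $n=p=2$ and $\lambda=\varepsilon=\frac12$, and define

$$
D\triangleq\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad
R_0\triangleq\begin{bmatrix}2&2\\2&4\end{bmatrix},\qquad
H\triangleq DR_0D-\tfrac12R_0=\begin{bmatrix}7&3\\3&2\end{bmatrix}\succ\tfrac12I_2.
$$

For all $k\ge0$, let $\phi_k\triangleq H^{1/2}D^k$. Then $\phi_k^{\rm T}\phi_k=D^kHD^k\succeq\frac12I_2$. Hence $q_k=2$, $\bar\phi_k^{\rm T}\bar\phi_k=D^kHD^k$, and $(\bar\phi_k)_{k=0}^\infty$ is persistently exciting.

Since $\bar\phi_k$ is invertible, (2) reduces to $\bar R_k=\frac12R_k$, and induction using (3) gives $R_k=D^kR_0D^k$. The matrix in (9) is therefore

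$$
P_{k+1}\bar R_k=\tfrac12D^{-k}(DR_0D)^{-1}R_0D^k=\frac14\begin{bmatrix}0&-2^{-k}\\2^k&3\end{bmatrix}.
$$

The solution started at step $k$ from $\tilde\theta_k=[1\ \ 0]^{\rm T}$ has $\|\tilde\theta_{k+1}\|=2^{k-2}$. Since $k$ is arbitrary, the zero solution of (9) is neither uniformly Lyapunov stable nor globally uniformly exponentially stable.
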